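# Uniform last-iterate convergence of forward-reflected-backward splitting in 2-uniformly convex, uniformly smooth spaces: Hilbert or finite-dimensional

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real 2-uniformly convex and uniformly smooth Banach space. We study the forward-reflected-backward method for monotone inclusions in $E$, with a constant step size in the usual convergence range. Fix bounds on the Lipschitz constant, the initial points and a solution. We prove that the residual of the last iterate tends to zero uniformly over all such problems if and only if $E$ is finite-dimensional or its norm comes from an inner product. In every other space of this class there is $c>0$ such that, for each $N$, some cocoercive equation has residual at least $c$ after $N$ iterations. The same operators defeat the proximal point method and Tseng's method. This applies to infinite-dimensional $L_p$ spaces, $1<p<2$, and even to the sum of $\ell_2$ and one non-Euclidean plane in the class.

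**Keywords:** maximal monotone operators; forward-reflected-backward splitting; last-iterate convergence; 2-uniformly convex spaces; Dvoretzky's theorem

**Mathematics Subject Classification:** 47H05; 47J25; 46C15; 90C25

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. Variational inequalities, saddle-point problems and composite minimization problems can all be written in the form

$$\text{find } x\in E \text{ such that } 0\in Ax+Bx, \tag{1}$$

where $A:E\to2^{E^*}$ is maximal monotone and $B:E\to E^*$ is monotone and Lipschitz.

In Hilbert spaces, the forward-backward method [2, 3] solves (1) when $B$ is cocoercive. Tseng [4] removed this assumption by using a second evaluation of $B$, and Malitsky and Tam [5] did so with a single evaluation. Shehu [6] carried Tseng's method to 2-uniformly convex and uniformly smooth spaces. Bello, Okeke, Isyaku and Omojola [1] did the same for the method of [5]. With a constant step, their *forward-reflected-backward* iteration is

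$$x_{n+1}=(J+\lambda A)^{-1}\big(Jx_n-2\lambda Bx_n+\lambda Bx_{n-1}\big),\qquad n\ge0, \tag{2}$$

where $J$ is the normalized duality mapping. They showed that the iterates are bounded and that $x_{n+1}-x_n\to0$. They obtained weak convergence when $J$ is weakly sequentially continuous. Their non-Hilbert example, taken from [7], is the sum $H\oplus_2V$ of a Hilbert space and a finite-dimensional space. Bregman versions of (2) appear in [8], and linear convergence under a strengthened monotonicity assumption is proved in [9].

These results leave a basic question: can one say in advance how many iterations make $x_N$ an approximate solution? After rescaling, the quantity to be estimated is

$$\mathcal R_N(E,\lambda)=\sup\ \operatorname{dist}\big(0,(A+B)x_N\big). \tag{3}$$

The supremum is over all maximal monotone $A$ and all monotone 1-Lipschitz $B$ such that (1) has a solution in the closed unit ball, and over all $x_{-1},x_0$ in that ball.

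In Hilbert spaces, the residual of the proximal point method is $O(N^{-1/2})$ [10]. For (2) with $A=0$ and small steps, this rate was proved in [11] under an extra smoothness assumption, and without that assumption in [12, 13]. One might expect a slower rate in Banach spaces, governed by the moduli of convexity and smoothness. The following theorem shows that in general there is no rate at all. The constant $\mu$ is defined in (4).

**Main Theorem.** *Let $E$ be a real 2-uniformly convex and uniformly smooth Banach space, and let $0<\lambda<1/(2\mu)$. Then $\mathcal R_N(E,\lambda)\to0$ if and only if $E$ is finite-dimensional or its norm is induced by an inner product. Otherwise $\inf_{N\ge1}\mathcal R_N(E,\lambda)>0$, even if (3) is restricted to $A=0$, 1-cocoercive $B$ and $x_{-1}=x_0$.*

The condition is isometric, so an arbitrarily small change of the norm of $\ell_2$ can destroy every rate. The operators we construct depend on $N$, and we do not assert that they are linear or gradients. For each fixed problem the residual still tends to zero.

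The closest negative result known to us is due to Cai et al. [14]. They showed that a class of optimistic follow-the-regularized-leader methods can be arbitrarily slow on $2\times2$ games. Their mechanism uses large dual variables and the boundary of the simplex. It is unavailable here: our examples are unconstrained, all iterates are uniformly bounded, and every finite-dimensional space of our class has a rate.

The proof uses Dvoretzky's theorem to reduce every infinite-dimensional non-Hilbert space to a Hilbert space with one nonlinear coordinate. Small oscillations of this coordinate move almost all the energy of an orbit from one frequency band to the band of doubled frequencies. Repeating this with summable losses accelerates an arbitrarily slow orbit to a fixed speed. The idea of a resonant cascade comes from nonlinear waves and fluids [15, 16], although we use no result from those papers.

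## 2. Preliminaries

Throughout, $E$ is real, 2-uniformly convex and uniformly smooth. Then $E^*$ is uniformly convex, and $J$ is a bijection that is uniformly continuous on bounded sets. Its inverse is the gradient of $\frac12\|\cdot\|^2$ on $E^*$. Put $\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2$. We fix $\mu\ge1$ such that

$$\|x-y\|^2\le\mu\,\phi(x,y)\qquad(x,y\in E); \tag{4}$$

see [1, Section 2]. Adding (4) to the same inequality with $x,y$ exchanged shows that $J^{-1}$ is $\mu$-Lipschitz.

An operator $B$ is *$\Lambda$-cocoercive* if $\langle Bx-By,x-y\rangle\ge\Lambda\|Bx-By\|^2$ for all $x,y$. A 1-cocoercive operator is monotone and 1-Lipschitz.

For a sequence satisfying (2), we have

$$r_{n+1}:=\lambda^{-1}(Jx_n-Jx_{n+1})+Bx_{n+1}-2Bx_n+Bx_{n-1}\in(A+B)x_{n+1}. \tag{5}$$

The next lemma is the Lyapunov inequality of [1, 5], written for an arbitrary point of the graph.

**Lemma 2.1.** *Let $B$ be monotone and 1-Lipschitz, $0<\lambda<1/(2\mu)$ and $w\in(A+B)z$. Set*
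$$H_n(z)=\phi(z,x_n)+2\lambda\langle Bx_n-Bx_{n-1},z-x_n\rangle+\tfrac12\phi(x_n,x_{n-1}).$$
*Then $H_n(z)\ge\frac12\phi(z,x_n)$ and*
$$H_{n+1}(z)+(\tfrac12-\lambda\mu)\phi(x_{n+1},x_n)\le H_n(z)+2\lambda\langle w,z-x_{n+1}\rangle.$$

*Proof.* By (4), $2|\langle Bx_n-Bx_{n-1},y-x_n\rangle|\le\mu\phi(x_n,x_{n-1})+\mu\phi(y,x_n)$ for all $y$. Taking $y=z$ gives the first claim. For the second, insert (5) in $\langle r_{n+1}-w,z-x_{n+1}\rangle\le0$, use
$$2\langle Jx_n-Jx_{n+1},z-x_{n+1}\rangle=\phi(z,x_{n+1})+\phi(x_{n+1},x_n)-\phi(z,x_n),$$
and take $y=x_{n+1}$. ∎

**Lemma 2.2** (Dvoretzky; Milman; see [17]). *Given $j\in\mathbb N$ and $\delta>0$, the following hold for all large $n$.*

1. *Every normed space $Y$ of dimension at least $n$ admits a linear map $T:\ell_2^j\to Y$ with $|h|\le\|Th\|\le2|h|$.*
2. *Every 2-Lipschitz function on the unit sphere of $\ell_2^n$ has oscillation at most $\delta$ on the unit sphere of some $j$-dimensional subspace.*

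**Lemma 2.3.** *Suppose that points $p_i,a_i$ of a Hilbert space satisfy $\langle a_i-a_j,p_i-p_j\rangle\ge\Lambda|a_i-a_j|^2$ for all $i,j$, where $\Lambda>0$. Then some everywhere defined $\Lambda$-cocoercive operator maps each $p_i$ to $a_i$.*

*Proof.* The map $p_i\mapsto p_i-2\Lambda a_i$ is nonexpansive. By Kirszbraun's theorem [18] it has a nonexpansive extension $T$ to the whole space. Take $(\mathrm{Id}-T)/(2\Lambda)$. ∎

## 3. Main results

The Main Theorem follows from Theorems 3.1 and 3.7.

### 3.1. Hilbert spaces and finite-dimensional spaces

**Theorem 3.1.** *If $E$ is a Hilbert space or is finite-dimensional, and $0<\lambda<1/(2\mu)$, then $\mathcal R_N(E,\lambda)\to0$.*

*Proof.* Applied at a solution, Lemma 2.1 bounds $\sup_n\|x_n\|$ and $\sum_n\|x_{n+1}-x_n\|^2$ uniformly over the class in (3).

Suppose that the conclusion fails. Choose orbits $x^l$ whose residuals stay away from zero at times $N_l\to\infty$, and shift indices so that these times become $0$. After passing to a subsequence,
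$$D(m,n)=\lim_l\|x^l_m-x^l_n\|$$
exists for all $m,n\in\mathbb Z$. It is a pseudometric with $\sum_nD(n,n-1)^2<\infty$. Put $\bar r(n)=\limsup_l\|r_n^l\|$. Then $\bar r(0)>0$. By (5) and the uniform continuity of $J$, we have $\bar r(n)\to0$ as $n\to-\infty$.

We claim that some sequence $n_i\to-\infty$ is Cauchy for $D$. In finite dimensions this follows from compactness. In a Hilbert space, put $b_n=\lambda(Bx_n-Bx_{n-1})$ and $y_n=x_n-b_n$, so that $y_n=y_{n-1}-\lambda r_n$. Fix $p\ge1$ and write $\hat y_n=y_n-y_{n-p}$, and similarly for $r$ and $b$. Monotonicity gives $\langle\hat r_n,\hat y_n+\hat b_n\rangle\ge0$. Hence
$$\|\hat y_n\|^2-\|\hat y_{n-1}\|^2\le2\lambda\langle\hat r_n,\hat b_n\rangle-\lambda^2\|\hat r_n\|^2\le\|\hat b_n\|^2 .$$
Sum from $m+1$ to $n$, let $l\to\infty$, and then let $m\to-\infty$. This yields
$$D(n,n-p)\le4\lambda\Big(\sum_{j\le n}D(j,j-1)^2\Big)^{1/2}$$
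for every $p$, which proves the claim.

Now apply Lemma 2.1 with $z=x^l_{n_i}$ and $w=r^l_{n_i}$, between the times $n_j$ and $n\ge n_j$. Since $\phi(x,y)\le C\|x-y\|$ on bounded sets, we obtain
$$D(n_i,n)^2\le C\big[D(n_i,n_j)+D(n_j,n_j-1)+(n-n_j)\bar r(n_i)\big].$$
Letting $i\to\infty$ and then $j\to\infty$ shows that $D(n_i,n)\to0$ for every $n$. Thus $D\equiv0$. By (5), $\bar r(0)=0$, a contradiction. ∎

### 3.2. Reduction to one nonlinear coordinate

For the rest of Section 3, $E$ is infinite-dimensional and its norm is not induced by an inner product.

**Lemma 3.2.** *There are a Euclidean plane $V$ and finite-rank operators $\iota_j$ from the Hilbert space $F=V\oplus\ell_2$ into $E^*$, with $\|\iota_j\|\le3$, such that $g(u)=\lim_j\frac12\|\iota_ju\|^2$ exists for all $u\in F$ and the following hold.*

1. *$\sqrt{2g}$ is an equivalent norm on $F$, the gradient $\nabla g$ is Lipschitz, and $\iota_j^*J^{-1}\iota_ju\rightharpoonup\nabla g(u)$ for every $u$.*
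2. *There are $b_0,b_1\in V$, a bounded open interval $I$, a function $\Phi<0$ on $I$ whose derivative is Lipschitz and not affine, and a Lipschitz function $m$ on $I$ with $\inf m>0$, with this property. If $v\in I$, $|h|^2=-2\Phi(v)$ and $u=(b_0+vb_1,h)$, then $g(u)=\frac12$ and*
$$\langle\nabla g(u),(\alpha b_1,\tilde h)\rangle=m(v)\big(\alpha\Phi'(v)+\langle h,\tilde h\rangle\big)\qquad(\alpha\in\mathbb R,\ \tilde h\in\ell_2). \tag{6}$$

*Proof.* The parallelogram law fails on some plane $V\subset E^*$. Give $V$ an auxiliary Euclidean norm $|\cdot|\ge\|\cdot\|$. Fix a dense sequence in $V$ and a closed complement $Y$ of $V$.

Use Lemma 2.2(1) once and Lemma 2.2(2) $j$ times. This gives $T_j:\ell_2^j\to Y$, with $|h|\le\|T_jh\|\le2|h|$, such that $\|b+T_jh\|$ oscillates by at most $1/j$ on $\{|h|=1\}$ for the first $j$ terms $b$ of the dense sequence. Extend $T_j$ by zero on the remaining coordinates of $\ell_2$, and put $\iota_j(b,h)=b+T_jh$.

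By equicontinuity, a subsequence of the seminorms $\|\iota_j\cdot\|$ converges pointwise. The limit is an equivalent norm because $Y$ is a closed complement of $V$. It inherits uniform convexity from $E^*$. By density and homogeneity, $g(b,h)$ depends only on $b$ and $|h|$.

The convex functions $g_j=\frac12\|\iota_j\cdot\|^2$ have the $9\mu$-Lipschitz gradients $\iota_j^*J^{-1}\iota_j$. Hence $g$ and $\frac{9\mu}2|\cdot|^2-g$ are convex, so $g$ has a Lipschitz gradient. Passing to the limit in $t\langle\nabla g_j(u),w\rangle\le g_j(u+tw)-g_j(u)$, and letting $t\to0^\pm$, proves weak convergence of the gradients.

For $\|b\|<1$, let $\rho(b)>0$ be the unique value of $|h|$ with $g(b,h)=\frac12$. By convexity, the derivative $\partial_\rho g$ with respect to $|h|$ is positive there. The implicit function theorem shows that $\rho$ has a locally Lipschitz gradient. The function $\rho$ is even, and strict convexity gives $\rho(b)\to0$ as $\|b\|\to1$.

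Suppose that $\rho^2$ were a polynomial of degree at most two on every segment. Its third distributional derivatives would vanish, so $\rho^2=\rho(0)^2-q$ for a quadratic form $q$. Then $q=\rho(0)^2$ on $\{\|b\|=1\}$, contrary to the choice of $V$.

Choose a segment $\{b_0+vb_1:v\in I\}$, relatively compact in $\{\|b\|<1\}$, on which $\rho^2$ is not such a polynomial. Along it, put $\Phi=-\rho^2/2$ and $m=\partial_\rho g/\rho$. Implicit differentiation gives (6). ∎

From now on, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the objects of Lemma 3.2. We fix a large integer $k_0$ and consider $k\ge k_0$. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly, as $k_0\to\infty$.

### 3.3. A signal that doubles frequencies

Let $Z=Z^{(0)}+Z^{(1)}+Z^{(2)}$ be a real trigonometric polynomial of degree at most two, split into its harmonics. For $\psi$ continuous on its range, put
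$$f(\psi,Z)=-2\int_0^{2\pi}(Z^{(2)})'\,\psi(Z)\,d\theta .$$
Since $\int_0^{2\pi}Z'\psi(Z)\,d\theta=0$, we have

$$\int_0^{2\pi}\big(Z'(\theta+\tau)+Z'(\theta-\tau)\big)\psi(Z(\theta))\,d\theta=f(\psi,Z)(\cos\tau-\cos2\tau). \tag{7}$$

**Lemma 3.3.** *After a translation of the variable $v$, we have $0\in I$ and the following holds. For all large $k$ there is an interval $I_k\ni0$ of length one on which*
$$\Phi'(\ell_k\xi)=\Phi'(0)+\beta_k\xi+\eta_k\psi_k(\xi),$$
*where:*

1. *the positive numbers $\ell_k$ and $\eta_k$ are nonincreasing in $k$, and*
$$e^{-3\sqrt k}\lesssim\ell_k\le e^{-\sqrt k},\qquad \ell_k^2\lesssim\eta_k\lesssim\ell_k,\qquad|\beta_k|\lesssim\ell_k;$$
2. *$\psi_k(0)=0$ and $|\psi_k(\xi)-\psi_k(\xi')|\lesssim|\xi-\xi'|^{1/2}$;*
3. *$f(\psi_k,Z_k)\asymp1$ for some trigonometric polynomial $Z_k$ of degree at most two with values in $I_k$.*

*Proof.* For $K=[a,b]\subset I$, put $\eta(K)=|\Phi'(a)-2\Phi'(\frac{a+b}2)+\Phi'(b)|$. Then $\eta(K)\lesssim|K|$, so every compact interval has a subinterval maximizing $\eta(\cdot)/|\cdot|^{1/2}$. The second difference over $K$ is the sum, with weights $1,2,1$, of those over its left, middle and right halves. One of these halves therefore has $\eta\ge\eta(K)/4$.

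Start with a maximizer $K_0$ with $\eta(K_0)>0$. Given $K_l$, choose such a half and let $K_{l+1}$ be a maximizer inside it. Then $\eta(K_l)$ is nonincreasing and $\eta(K_l)/|K_l|^2$ is nondecreasing. Moreover,
$$|K_{l+1}|^{1/2}\gtrsim\eta(K_{l+1})/|K_{l+1}|^{1/2}\gtrsim|K_l|^{3/2}.$$
Translate the common point of these intervals to $0$. Let $K$ be the first of them with $|K|\le e^{-\sqrt k}$. Put $\ell_k=|K|$, $\eta_k=\eta(K)$ and $I_k=K/\ell_k$, and let $\beta_k$ be the increment of $\Phi'$ over $K$. This gives (1).

By maximality, the second difference of $\psi_k$ over an interval of length $\ell$ is at most $\ell^{1/2}$ in modulus. Also, $\psi_k$ has equal values at the two ends of $I_k$. The difference of its consecutive dyadic piecewise affine interpolants at level $j$ thus has size $O(2^{-j/2})$ and slope $O(2^{j/2})$. Summing over $j$ gives (2).

Translate $I_k$ to $[0,1]$. The functions $\psi_k$ then lie in a compact subset of $C[0,1]$, all of whose members have second difference of modulus one over $[0,1]$. Let $\psi$ be a member, and suppose that $f(\psi,Z)=0$ for all $Z$ with values in $(0,1)$. Take $Z=\xi+a\cos\theta+b\sin2\theta$, divide by $b$ and let $b\to0$. We get
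$$\int_0^{2\pi}\psi(\xi+a\cos\theta)\cos2\theta\,d\theta=0 .$$
Mollifying in $\xi$ and expanding at $a=0$ shows that $\psi$ is affine, which is impossible. Replacing $Z(\theta)$ by $Z(-\theta)$ changes the sign of $f$, so some $Z$ has $f(\psi,Z)>0$. Since $f$ is continuous in $\psi$, compactness gives (3). ∎

We now build a signal from $Z_k$, dropping the index $k$ for the moment. Extend $\psi$ by constants, mollify it, and subtract the value at $0$. This gives a smooth $\tilde\psi$ with
$$\tilde\psi(0)=0,\qquad|\tilde\psi-\psi|\le k^{-10},\qquad|\tilde\psi^{(j)}|\le C_jk^{20j},\qquad f:=f(\tilde\psi,Z)\asymp1 .$$

Put $W=k^4$ and $M=k^6$. By the prime number theorem, we can choose distinct primes $P_1,\dots,P_M\in[k^8,2k^8]$. Let $L\in[20MW,40MW]$, and set
$$w_i=\frac{P_i^{-1}}{\sum_jP_j^{-1}},\qquad\sigma_i=1+w_1+\dots+w_i,\qquad\kappa=Wf\sum_i\frac1{LP_i}\asymp k^{-8}.$$

Let $p$ be the product of $Z$ and a smooth cutoff with values in $[0,1]$. The cutoff equals $1$ on $[0,2\pi W]$, vanishes outside $[-1,2\pi W+1]$, and has derivative bounds independent of $k$. Define the pulse trains
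$$\xi_i(\theta)=\sum_{n\in\mathbb Z}p\big(\sigma_i(\theta-8Wi-nLP_i)\big),\qquad\xi=\sum_{i=1}^M\xi_i .$$
Each pulse has length at most $7W$. It lies at distance at least $W$ from every other pulse and from $L\mathbb Z$. In particular, $\xi$ takes values in $I_k$ and $\tilde\psi(\xi)=\sum_i\tilde\psi(\xi_i)$.

Let $\Pi(\tau)$ be the mean, over a period in $\theta$, of $(\xi'(\theta+\tau)+\xi'(\theta-\tau))\tilde\psi(\xi(\theta))$. Put $\Gamma(\tau)=\int_1^2\cos(\sigma\tau)\,d\sigma$. Then

$$|\Gamma(\tau)|\lesssim(1+|\tau|)^{-1},\qquad1-|\Gamma(\tau)|\asymp\min(1,\tau^2). \tag{8}$$

**Lemma 3.4.** *For $|\tau|\le e^k$,*
$$\big|\Pi(\tau)-\kappa\big(\Gamma(\tau)-\Gamma(2\tau)\big)\big|\lesssim k^{-10}\min(1,\tau^2).$$

*Proof.* Put $G(\tau)=\int_{\mathbb R}(p'(\theta+\tau)+p'(\theta-\tau))\tilde\psi(p(\theta))\,d\theta$. This function is even, vanishes at $0$ and is supported in $[-7W,7W]$. The functions $G$, $G'$ and $\int_0^\tau G$ are $O(W)$. The cutoff affects a set of $\theta$ of measure $O(1+|\tau|)$, so (7) gives

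$$\frac{d^j}{d\tau^j}\big[G(\tau)-Wf(\cos\tau-\cos2\tau)\big]=O(1+|\tau|),\qquad j=0,2. \tag{9}$$

We split $\Pi$ into three contributions.

*Each pulse with itself.* This contribution is $\frac\kappa{Wf}\sum_iw_iG(\sigma_i\tau)$. For $|\tau|\le1$ it is the only one. There the bracket in (9) is $O(\tau^2)$, and the Riemann sum of $\cos\sigma\tau-\cos2\sigma\tau$ has error $O(\tau^2/M)$. This proves the lemma for $|\tau|\le1$.

For $|\tau|\ge1$, the sum $\sum_iw_iG(\sigma_i\tau)$ differs from $\int_1^2G(\sigma\tau)\,d\sigma$ by $O(W^2/M)=O(k^2)$. By (8), (9) and the bound on the primitive of $G$,
$$\Big|\int_1^2G(\sigma\tau)\,d\sigma-Wf\big(\Gamma(\tau)-\Gamma(2\tau)\big)\Big|\lesssim\min(|\tau|,W/|\tau|)\le k^2 .$$
The resulting error is $O(\kappa k^2/W)=O(k^{-10})$.

*Different pulses of one train.* Train $i$ contributes $(LP_i)^{-1}\sum_{n\ne0}G(\sigma_i(\tau-nLP_i))$. At most one integer $l$ satisfies $|\tau-lL|\le7W$. A nonzero contribution requires $l\ne0$ and $P_i\mid l$. Since $|l|\le e^k$, this happens for $O(k)$ indices $i$. The total is $O(kW/(Lk^8))=O(k^{-13})$.

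*Different trains $i\ne j$.* During the common period $LP_iP_j$, the shifts $nLP_j$ run once through the multiples of $L$ modulo $LP_i$. Hence a fixed translate of train $i$ meets at most one pulse of train $j$ per period. The total is $O(M^2W/(Lk^{16}))=O(k^{-10})$. ∎

### 3.4. An accelerating curve

For times $s,t$, write $\tau=t-s$ and $\Delta a=a(t)-a(s)$. Given a positive function $\omega$, put
$$\bar\omega=\max(\omega(s),\omega(t)),\qquad d=\min(1,\bar\omega|\tau|).$$
Bounds on derivatives of Lipschitz functions are understood almost everywhere.

**Proposition 3.5.** *For large $k_0$ there are positive Lipschitz functions $\omega,\varepsilon$ on $(-\infty,0]$, with $\omega$ nondecreasing from $0$ to $2^{-k_0}$, and a $C^{1,1}$ curve $(v,h):(-\infty,0]\to I\times\ell_2$ with $|h|^2=-2\Phi(v)$, such that:*

- **(a)** $|\omega'|\lesssim\omega^2$, $\ |\varepsilon'|\lesssim\omega\varepsilon$, $\ \omega^{5/4}\le\varepsilon\le o(1)\omega$ *and* $\int_{-\infty}^0\varepsilon=o(1)$;
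- **(b)** $|v'|+|h'|\lesssim\omega$ *and* $|v''|+|h''|\lesssim\omega^2$;
- **(c)** $|\Delta h|\gtrsim d$ *and* $|\Delta v|\le o(1)d$;
- **(d)** $\big|\Delta v'\,\Delta\Phi'(v)+\langle\Delta h',\Delta h\rangle\big|\lesssim(\varepsilon(s)+\varepsilon(t))\,d^2$.

*Proof.* We may assume that $\Phi'(0)=0$. Indeed, add $\frac12(a-\Phi'(0)v/a)^2$ to $\Phi$, with $a>0$ small, and restrict to a neighbourhood of $0$. A curve for the new function gives one for the old function if we append the coordinate $a-\Phi'(0)v/a$ to $h$. The expression in (d) is unchanged. Rescaling $\Phi$ and $h$, we may also assume that $\Phi(0)=-1$. Both changes preserve the conclusions of Lemma 3.3.

Call a function of $(s,t)$ *admissible* if it is $O((\varepsilon(s)+\varepsilon(t))d^2)$. When $d<1$, (a) implies that $\omega$ and $\varepsilon$ vary by bounded factors between $s$ and $t$. Treating $d<1$ and $d=1$ separately, we get

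$$|\gamma|\lesssim\varepsilon,\quad|\gamma'|\lesssim\varepsilon\omega,\quad|z|\lesssim1,\quad|z'|\lesssim\omega\quad\Longrightarrow\quad\langle\Delta\gamma,\Delta z\rangle\text{ is admissible}. \tag{10}$$

We construct $h$ from four orthogonal components $h_1,\dots,h_4$ in separable Hilbert spaces. Complex spaces carry the real part of their inner product.

**Step 1: frequencies and stages.** Put $\omega_k=2^{-k}$. For $\nu=(k,i,n)$, with $k\ge k_0$, $1\le i\le k^6$ and $n\in\mathbb Z$, set
$$\alpha_\nu=\frac{2\pi n\omega_k}{L_kP_{k,i}},\qquad[\nu]=k(1+|n|).$$
Then $\sum_\nu[\nu]^{-8}=o(1)$. Choose the numbers $\log L_k$ independently and uniformly in their allowed intervals. For two nonzero frequencies with different $k$, the event $\big|\log|\alpha_\nu/\alpha_{\nu'}|\big|<([\nu][\nu'])^{-8}$ has probability $O(([\nu][\nu'])^{-8})$. We fix a choice for which none of these events occurs. Equal nonzero frequencies then have the same $k$, and

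$$|\alpha_\nu-\alpha_{\nu'}|\ge\tfrac12([\nu][\nu'])^{-8}\max(|\alpha_\nu|,|\alpha_{\nu'}|)\qquad\text{if }\alpha_\nu\ne\alpha_{\nu'}. \tag{11}$$

For nonzero frequencies with the same $k$, (11) holds because their ratio is the rational number $nP_{k,i'}/(n'P_{k,i})$.

Let $\omega_kT_k$ be the least multiple of $L_k$ exceeding $(\ell_k\eta_k\kappa_k)^{-1}$. Then

$$T_k^{-1}=\omega_k\ell_k\eta_k\kappa_k\big(1+O(k^{-2})\big),\qquad e^{\sqrt k}\le\omega_kT_k\le e^{10\sqrt k}. \tag{12}$$

Divide $(-\infty,0]$ into consecutive closed intervals
$$\dots,\ \mathcal T_{k+1},\ \mathcal G_k,\ \mathcal T_k,\ \dots,\ \mathcal G_{k_0},\ \mathcal T_{k_0}.$$
The *stage* $\mathcal T_k$ is $[t_k,t_k+T_k]$, and the *gap* $\mathcal G_k$ has length $1/\omega_k$. Take a smooth partition of unity $(\chi_k)$, where $\chi_k=1$ on $\mathcal T_k$, is monotone on the adjacent gaps, vanishes elsewhere, and satisfies $|\chi_k^{(j)}|\lesssim\omega_k^j$ for $j\le3$. Let $D(t)$ be the distance from $t$ to the union of the gaps. Set
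$$\omega=\sum_k\chi_k\omega_k,\qquad\varepsilon=\sum_k\chi_kk^{-2}\Big(\frac1{T_k}+\frac{\omega_k}{(1+\omega_kD)^2}\Big).$$
By (12), these functions satisfy (a). Within distance $O(1/\omega_k)$ of $\mathcal G_k$, we have $\varepsilon\asymp k^{-2}\omega_k$.

Let $\xi^k(t)$ be the $k$th signal of Section 3.3, evaluated at $\omega_k(t-t_k)$. It vanishes on and near the gaps adjacent to $\mathcal T_k$. Define
$$v=\sum_k\chi_k\ell_k\xi^k,\qquad y=\sum_k\chi_k\big(\beta_k\xi^k+\eta_k\tilde\psi_k(\xi^k)\big),\qquad\varrho=\Phi'(v)-y .$$
These functions vanish on the gaps. On $\mathcal T_k$, for $0\le j\le3$,

$$|v^{(j)}|\lesssim\ell_k\omega_k^j,\quad|\varrho|\le\eta_kk^{-10},\quad|\varrho'|\lesssim k^{20}\ell_k\omega_k,\quad\omega_k\ell_k\eta_kk^{-10}\lesssim\varepsilon. \tag{13}$$

This proves the assertions about $v$ in (b) and (c).

**Step 2: removing the oscillating interaction.** Put $e_\nu(t)=\chi_k(t)e^{\mathrm i\alpha_\nu t}$. Expanding each pulse train in a Fourier series gives
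$$v=\sum_\nu v_\nu e_\nu,\qquad v'=\sum_\nu\mathrm i\alpha_\nu v_\nu e_\nu,\qquad y=\sum_\nu y_\nu e_\nu .$$
The second formula uses $\chi_k'\xi^k=0$. In the variable $\theta$, the periods of the trains and their derivatives of each fixed order are bounded by powers of $k$. The amplitudes are $O(e^{-\sqrt k})$. Hence $|v_\nu|+|y_\nu|\lesssim[\nu]^{-30}$.

Consider
$$S(s,t):=v'(s)y(t)+y(s)v'(t)=\sum_{\nu,\nu'}\mathrm i\big(\alpha_\nu v_\nu\bar y_{\nu'}-\alpha_{\nu'}y_\nu\bar v_{\nu'}\big)e_\nu(s)\overline{e_{\nu'}(t)} .$$
Let $S_*$ be the sum of the terms with $\alpha_\nu=\alpha_{\nu'}$. Only pairs with the same $k$ contribute to $S_*$. Their sum is $\chi_k(s)\chi_k(t)$ times the mean of the corresponding periodic kernel under simultaneous translation of $s$ and $t$. The term $\beta_k\xi^k$ contributes a total derivative, whose mean is zero. Therefore
$$S_*(s,t)=\sum_k\chi_k(s)\chi_k(t)\,\omega_k\ell_k\eta_k\,\Pi_k(\omega_k\tau).$$
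By Lemma 3.4 and (12), $S_*$ differs by an admissible function from
$$S_0(s,t)=\sum_k\chi_k(s)\chi_k(t)\,T_k^{-1}\big(\Gamma(\omega_k\tau)-\Gamma(2\omega_k\tau)\big).$$

Define
$$q_{\nu\nu'}=\frac{\alpha_\nu v_\nu\bar y_{\nu'}-\alpha_{\nu'}y_\nu\bar v_{\nu'}}{\alpha_\nu-\alpha_{\nu'}}$$
when $\alpha_\nu\ne\alpha_{\nu'}$, and $q_{\nu\nu'}=0$ otherwise. This matrix is Hermitian, and (11) gives $|q_{\nu\nu'}|\lesssim([\nu][\nu'])^{-22}$. The form $\sum q_{\nu\nu'}([\nu][\nu'])^{10}z_\nu\overline{z'_{\nu'}}$ therefore defines a self-adjoint operator $Q$ on complex $\ell_2$ with $\|Q\|=o(1)$. Put
$$h_1=(\mathrm{Id}-Q)^{1/2}\big([\nu]^{-10}e_\nu\big)_\nu,\qquad\gamma_1=(\mathrm{Id}-Q)^{1/2}\big([\nu]^{-10}\chi_k'e^{\mathrm i\alpha_\nu t}\big)_\nu .$$
Since $|\alpha_\nu|\le|n|\omega_k$, we have $|h_1^{(j)}|\le o(1)\omega^j$ for $j\le2$. The function $\gamma_1$ is supported in the gaps and satisfies the bounds in (10). Termwise differentiation gives

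$$S(s,t)+(\partial_s+\partial_t)\langle h_1(s),h_1(t)\rangle=S_*(s,t)+\langle\gamma_1(s),h_1(t)\rangle+\langle h_1(s),\gamma_1(t)\rangle. \tag{14}$$

Subtract (14) from the average of its values at $(s,s)$ and $(t,t)$. Since $S_*$ vanishes on the diagonal,

$$\Delta v'\Delta y+\langle\Delta h_1',\Delta h_1\rangle=-S_*+\langle\Delta\gamma_1,\Delta h_1\rangle=-S_0+\text{admissible}. \tag{15}$$

**Step 3: moving the energy.** For $k\ge k_0-1$, let $\zeta_k(t)$ be the function $\sigma\mapsto e^{\mathrm i\sigma\omega_kt}$ in the $k$th of a family of orthogonal copies of $L_2([1,2];\mathbb C)$. Then $\langle\zeta_k(s),\zeta_k(t)\rangle=\Gamma(\omega_k\tau)$. Define
$$A_k=\Big(k^{-4}+\frac{t-t_{k+1}}{T_{k+1}}\Big)^{1/2}\ \text{on }\mathcal T_{k+1},\qquad A_k=\Big(1+k^{-4}-\frac{t-t_k}{T_k}\Big)^{1/2}\ \text{on }\mathcal T_k,$$
where the second formula is omitted for $k=k_0-1$. Put $A_k=0$ on all other stages. On each gap, use the cubic that matches values and first derivatives. By (12), $|A_k^{(j)}|\lesssim k^{-2}\omega_k^j$ for $j=1,2$.

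Put $h_2=\sum_kA_k\zeta_k$ and $\gamma_2=\sum_kA_k'\zeta_k$. Then $|h_2|^2=1+o(1)$, and $h_2$ satisfies the bounds in (b). By (8),
$$|\Delta h_2|^2\ge\sum_k\big(A_k(s)^2+A_k(t)^2\big)\big(1-|\Gamma(\omega_k\tau)|\big)\gtrsim d^2,$$
which completes (c). The difference $h_2'-\gamma_2$ is a fixed skew operator applied to $h_2$. Hence $\langle\Delta h_2',\Delta h_2\rangle=\langle\Delta\gamma_2,\Delta h_2\rangle$. We claim that

$$\langle\Delta h_2',\Delta h_2\rangle=S_0+\text{admissible}. \tag{16}$$

Suppose first that $s,t\in\mathcal T_k$. For $j\in\{k-1,k\}$, put $\delta_j=(\Delta A_j)^2/(2A_j(s)A_j(t))$, so that $\delta_j\lesssim k^8\tau^2/T_k^2$. Direct computation gives
$$\langle\Delta\gamma_2,\Delta h_2\rangle-S_0=T_k^{-1}\big(\delta_k\Gamma(\omega_k\tau)-\delta_{k-1}\Gamma(2\omega_k\tau)\big).$$
By (8) and $|\tau|\le T_k$, this is $O\big(T_k^{-1}k^8(\omega_kT_k)^{-1}d^2\big)$. It is admissible by (12).

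Otherwise the interval between $s$ and $t$ meets a gap, so $D(s),D(t)\le|\tau|$. In this case $S_0$ and $\langle\Delta\gamma_2,\Delta h_2\rangle$ are separately admissible. If $d<1$, then $\varepsilon\asymp k^{-2}\omega_k$ throughout that interval, where $k$ is the index of the gap. The assertion then follows from the bounds on $A_k'$ and $A_k''$ and from (12).

If $d=1$, then $S_0$ vanishes unless $s$ or $t$ lies in a gap, and in that case (12) applies again. On the gaps, $|\gamma_2|\lesssim\varepsilon$. For $s\in\mathcal T_k$, we have $\langle\gamma_2(s),h_2(s)\rangle=0$ and
$$|\langle\gamma_2(s),h_2(t)\rangle|\lesssim\frac{k^2}{T_k(1+\omega_kD(s))}\lesssim\varepsilon(s).$$
The last inequality follows from (12) and the arithmetic–geometric mean inequality, applied to the two terms of $\varepsilon$. The same bounds hold with $s$ and $t$ exchanged. This proves (16).

**Step 4: correcting the smoothing error.** It remains to cancel $\Delta v'\Delta\varrho$. Put $b=v''\varrho$. On $\mathcal T_k$, (13) gives

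$$|b|\lesssim\omega_k^2\ell_k\eta_kk^{-10}\lesssim\omega_k\varepsilon,\qquad|b'|\lesssim k^{-4}\omega_k^3. \tag{17}$$

On the support of $\chi_k$, let $\theta_k$ be a primitive of $\omega_k-k^4b/\omega_k$. Put
$$h_3=(k^{-2}\chi_ke^{\mathrm i\theta_k})_k,\qquad\gamma_3=(k^{-2}\chi_k'e^{\mathrm i\theta_k})_k .$$
Then $|h_3^{(j)}|\le o(1)\omega^j$ for $j\le2$, and $\gamma_3$ satisfies the bounds in (10). Moreover,

$$\langle\Delta h_3',\Delta h_3\rangle=\langle\Delta\gamma_3,\Delta h_3\rangle-\sum_k\chi_k(s)\chi_k(t)\,\omega_k^{-1}\Delta b\,\sin\Delta\theta_k. \tag{18}$$

Suppose that $d=1$. The last sum is admissible by (17). For $s\in\mathcal T_j$ and $t\in\mathcal T_k$, put $l=\min(j,k)$. The monotonicity in Lemma 3.3(1) gives
$$|v'(s)\varrho(t)|\lesssim\omega_l\ell_l\eta_ll^{-10}\lesssim\varepsilon(s)+\varepsilon(t).$$
This bound also holds when $s=t$. Hence $\Delta v'\Delta\varrho$ is admissible too.

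Suppose that $d<1$. Both terms vanish unless $s$ or $t$ lies in a pulse, and then $s$ and $t$ lie in the same stage $\mathcal T_k$. By (13),
$$\Delta v'\Delta\varrho-\tau\Delta b=(\Delta v'-\tau v''(s))\Delta\varrho-\tau\varrho(t)\Delta v''=O(\varepsilon\omega_k^2\tau^2).$$
Also, $\omega_k^{-1}\sin\Delta\theta_k-\tau=O(k^4\varepsilon|\tau|/\omega_k+\omega_k^2|\tau|^3)$. Multiply this by $\Delta b$, using $|\Delta b|\lesssim k^{-4}\omega_k^3|\tau|$ for the first error and $|\Delta b|\lesssim\omega_k\varepsilon$ for the second. The result is again $O(\varepsilon\omega_k^2\tau^2)$. Thus, in all cases,

$$\Delta v'\Delta\varrho+\langle\Delta h_3',\Delta h_3\rangle\quad\text{is admissible}. \tag{19}$$

**Step 5: the constraint.** Define the scalar function
$$h_4=\big(-2\Phi(v)-|h_1|^2-|h_2|^2-|h_3|^2\big)^{1/2}=1+o(1).$$
By (14) on the diagonal,
$$-h_4h_4'=v'\varrho+\sum_{j=1}^3\langle\gamma_j,h_j\rangle=O(\varepsilon).$$
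Since $\Phi'$ is Lipschitz, the earlier derivative bounds give $|h_4''|\lesssim\omega^2$. These two estimates show that $\Delta h_4'\Delta h_4$ is admissible.

The curve $h=(h_1,h_2,h_3,h_4)$ satisfies the constraint and (b). Adding (15), (16), (19) and the last estimate proves (d). ∎

### 3.5. From the curve to the iteration

**Lemma 3.6.** *For large $k_0$ there are a function $\omega$ on $(-\infty,0]$, nondecreasing from $0$ to $2^{-k_0}$ with $|\omega'|\lesssim\omega^2$, and a $C^{1,1}$ curve $U:(-\infty,0]\to F$ such that, with $X=\nabla g(U)$,*
$$g(U)<\tfrac12,\qquad|U'|\asymp\omega,\qquad|U''|\lesssim\omega^2,$$
$$-\langle U',X\rangle\gtrsim\omega^{5/4},\qquad-\langle\Delta U',\Delta X\rangle\gtrsim\bar\omega^{5/4}d^2 .$$

*Proof.* Let $u=(b_0+vb_1,h)$, with $(v,h)$ from Proposition 3.5, and let $x=\nabla g(u)$. Reparametrize time so that the velocity is multiplied by $m(v)$, and compose $\omega$ and $\varepsilon$ with the same change of time. Since $m$ is Lipschitz and lies between positive constants, (a)–(c) persist.

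We have $\langle u,x\rangle=1$ and $\langle u',x\rangle=0$. Therefore
$$\langle\Delta u',\Delta x\rangle=-\langle u'(t),x(s)\rangle-\langle u'(s),x(t)\rangle .$$
By (6), this equals $m(v(s))m(v(t))$ times the expression inside the modulus in (d), at the corresponding old times. It is thus $O((\varepsilon(s)+\varepsilon(t))d^2)$. Also, by (6), (c) and the constraint,
$$\Theta(t,s):=1-\langle u(t),x(s)\rangle=m(v(s))\big[\Delta\Phi(v)-\Phi'(v(s))\Delta v+\tfrac12|\Delta h|^2\big]\gtrsim d^2 .$$

Let $K$ be a large constant independent of $k_0$. Put $\delta=K\varepsilon$, $R(t)=\exp(-\int_{-\infty}^t\delta)=1-o(1)$ and $U=Ru$. Then $X=Rx$ and $-\langle U',X\rangle=\delta R^2$. Expanding,
$$-\langle\Delta U',\Delta X\rangle=R(s)R(t)\big[\delta(t)\Theta(t,s)+\delta(s)\Theta(s,t)-\langle\Delta u',\Delta x\rangle\big]+\Delta(\delta R)\,\Delta R .$$
By (a), the last term has modulus at most $o(1)(\delta(s)+\delta(t))d^2$. Choosing first $K$ and then $k_0$ gives the two monotonicity estimates. The other assertions follow from (a)–(c); in particular, (c) gives $|u'|\gtrsim\omega$. ∎

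**Theorem 3.7.** *Let $E$ be an infinite-dimensional, real, 2-uniformly convex and uniformly smooth Banach space whose norm is not induced by an inner product, and let $\lambda>0$. There is $c>0$ with the following property. For each $N\ge1$ there are a 1-cocoercive $B:E\to E^*$ with $B0=0$, and a point $x_{-1}=x_0$ of the unit ball, such that the iterates (2) with $A=0$ satisfy*
$$\|Bx_N\|\ge c\qquad\text{and}\qquad\|x_n\|<2\quad(0\le n\le N).$$

*Proof.* Take $U$ and $\omega$ from Lemma 3.6. Put $u_{-N}=w_{-N}=U(-N)$ and $a_{-N}=-U'(-N)$. For $-N<n\le0$, define
$$a_n=-U'(n)+\omega(n)^{1/2}\big(w_{n-1}-U(n-1)\big),$$

$$w_n=w_{n-1}-a_n,\qquad u_n=w_{n-1}-a_{n-1}. \tag{20}$$

With the convention $a_{-N-1}=a_{-N}$, we get

$$u_{n+1}=u_n-2a_n+a_{n-1}\qquad(-N\le n<0). \tag{21}$$

The error $e_n=w_n-U(n)$ satisfies $e_n=(1-\omega(n)^{1/2})e_{n-1}+O(\omega(n)^2)$. Since $\omega$ is nondecreasing, induction gives $|e_n|\lesssim\omega(n)^{3/2}$. It follows that $|e_n-e_{n-1}|\lesssim\omega(n)^2$. Hence $\tilde a_n=a_n+U'(n)$ satisfies
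$$|\tilde a_n|\lesssim\omega(n)^2,\qquad|\tilde a_n-\tilde a_{n-1}|\lesssim\omega(n)^{5/2}.$$
Also, $u_n-w_n=a_n-a_{n-1}=O(\omega(n)^2)$.

Let $z_n$ denote either $u_n$ or $w_n$. Then $\nabla g(z_n)=X(n)+O(\omega(n)^{3/2})$. For integer times $n\ne n'$ we have $d\ge\bar\omega$, and consequently
$$\Delta a=-\Delta U'+O(\bar\omega^{3/2}d),\qquad\Delta\nabla g(z)=\Delta X+O(\bar\omega^{1/2}d).$$
Since $|\Delta U'|\lesssim\bar\omega d$ and $|\Delta X|\lesssim d$, Lemma 3.6 gives, for large $k_0$,
$$\langle\Delta a,\Delta\nabla g(z)\rangle\gtrsim\bar\omega^{5/4}d^2,\qquad|\Delta a|^2\lesssim\bar\omega^2d^2 .$$
Similarly, $\langle a_n,\nabla g(z_n)\rangle\gtrsim\omega(n)^{5/4}$ and $|a_n|\asymp\omega(n)$.

Put $\Lambda=9/\lambda$. We can now fix $k_0$, independently of $N$, so that $g(z_n)<1$ and

$$\langle a_n-a_{n'},\nabla g(z_n)-\nabla g(z_{n'})\rangle>\Lambda|a_n-a_{n'}|^2,\qquad\langle a_n,\nabla g(z_n)\rangle>\Lambda|a_n|^2 \tag{22}$$

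for all $n\ne n'$ and all choices of $z_n,z_{n'}$.

These are finitely many strict inequalities. By Lemma 3.2(1), they remain true with $\iota^*J^{-1}\iota$ in place of $\nabla g$, where $\iota=\iota_j$ and $j$ is large. We may also require that
$$\|\iota u_{-N}\|\le1,\qquad\|\iota z_n\|<2,\qquad\|\iota a_0\|\gtrsim2^{-k_0}.$$

Lemma 2.3 provides a $\Lambda$-cocoercive $B_0:F\to F$ with $B_00=0$ that maps both $\iota^*J^{-1}\iota u_n$ and $\iota^*J^{-1}\iota w_n$ to $a_n$. For two points with the same index, the hypothesis of that lemma holds trivially. Define $B=\lambda^{-1}\iota B_0\iota^*$. Since $\|\iota\|\le3$,
$$\langle Bx-By,x-y\rangle\ge9\lambda^{-2}|B_0\iota^*x-B_0\iota^*y|^2\ge\|Bx-By\|^2 .$$

The points $x_n=J^{-1}\iota u_{n-N}$, $0\le n\le N$, satisfy $\lambda Bx_n=\iota a_{n-N}$. By (21), they are the iterates (2) with $A=0$ and $x_{-1}=x_0$. Finally, $\|Bx_N\|\gtrsim2^{-k_0}/\lambda$, and this bound does not depend on $N$. ∎

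**Remark 3.8.** In these examples, the initial residual $\|Bx_0\|\lesssim\omega(-N)/\lambda$ tends to zero as $N\to\infty$. So the method can start at an arbitrarily accurate approximate solution and later lose that accuracy. In contrast, for $\lambda<1/(2\mu)$, Lemma 2.1 and (5) show that the best residual $\min_{1\le n\le N}\|r_n\|$ tends to zero uniformly over the class in (3), in every space considered here.

## 4. Application

In this section, $E$, $\lambda$ and $c$ are as in Theorem 3.7.

### 4.1. Variational inequality problems

Given a closed convex set $C\subset E$, the variational inequality problem asks for $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$. This is (1) with $A$ equal to the normal cone operator $N_C$. Its usual gap function also has no uniform last-iterate rate.

**Corollary 4.1.** *Let $C=\{x:\|x\|\le2\}$. For each $N\ge1$ there are a 1-cocoercive $B$ with $B0=0$, and a point $x_{-1}=x_0$ of the unit ball, such that the iterates (2) with $A=N_C$ satisfy*
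$$\sup_{y\in C}\langle Bx_N,x_N-y\rangle\ge2c .$$

*Proof.* The orbit of Theorem 3.7 stays in $C$ up to time $N$, so it also satisfies (2) with $A=N_C$. The supremum equals $\langle Bx_N,x_N\rangle+2\|Bx_N\|$, and the first term is nonnegative. ∎

### 4.2. The proximal point method and Tseng's method

For the equation $Bx=0$, the proximal point method is $Jx_{n+1}+\lambda Bx_{n+1}=Jx_n$. Tseng's method [4, 6] reduces to the extragradient scheme
$$Jy_n=Jx_n-\lambda Bx_n,\qquad Jx_{n+1}=Jx_n-\lambda By_n .$$

**Corollary 4.2.** *With the operator $B$ and the initial point constructed in Theorem 3.7, both methods satisfy $\|Bx_N\|\ge c$.*

*Proof.* By (20), both methods generate $x_n=J^{-1}\iota w_{n-N}$. In Tseng's method, $y_n=J^{-1}\iota u_{n+1-N}$. In either case $\lambda Bx_N=\iota a_0$. ∎

### 4.3. Examples of spaces

Let $1<p<2$. Theorem 3.7 applies to every infinite-dimensional $L_p$ space. For $E=\ell_p$, choose the plane $V$ and the ranges of the maps $T_j$ in Lemma 3.2 to consist of finitely supported sequences. For each $N$, the example then lies in some $\ell_p^n$. Hence, for $0<\lambda<1/(2\mu)$,
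$$\lim_{N\to\infty}\mathcal R_N(\ell_p^n,\lambda)=0\ \text{ for each }n,\qquad\text{but}\qquad\inf_{N\ge1}\sup_n\mathcal R_N(\ell_p^n,\lambda)>0 .$$
There is therefore no dimension-free last-iterate rate for (2) in $\ell_p$ geometry, $1<p<2$.

Finally, consider $\ell_2\oplus_2\ell_p^2$, a space of the type in [1, Example 2.1]. For $0<\lambda<1/(2\mu)$, the iteration (2) converges weakly in this space by [1, Theorem 3.2]. Each of the two summands admits a uniform last-iterate rate by Theorem 3.1. By Theorem 3.7, their sum does not.
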